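# Leave-One-Out Effects Add Up over Adversarial Groups in High-Dimensional Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider models with $d$ parameters fitted to $n$ independent examples, either by a fixed number of gradient steps on a smooth non-convex loss or by ridge-penalised convex risk minimisation. We compare the effect of deleting a group of examples with the sum of the effects of deleting its members one at a time. For $d=O(n)$, sub-Gaussian inputs and arbitrary labels, we prove that the two agree simultaneously for all small groups, including those chosen after seeing the data and the test point. For groups of size $k$, the discrepancy is smaller than the scale of the effect by a factor $\sqrt{(k/n)\log(en/k)}$. This holds for the parameters, the predictions and the held-out loss. No additive rule improves on the first two rates, and the third is optimal up to a factor $\sqrt{\log n}$. Consequently, when $d\asymp n$ and under a non-degeneracy condition, sorting $n$ scores finds an asymptotically most influential subset of any size $k=o(n)$, and reversing the prediction at a Gaussian test point takes $\Theta(\sqrt{n/\log n})$ deletions.

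**Keywords:** Data Attribution, Group Influence, Datamodels, Leave-One-Out, Proportional Regime

## 1 Introduction

Data attribution asks how a trained model would change if some of its training examples were removed. Most practical answers are additive: each example receives a score, and the effect of a group is predicted by summing the scores of its members. This principle underlies influence functions [1], linear datamodels [3] and robustness audits [4]. Koh, Ang, Teo and Liang [2] found that additive predictions track the effects of large groups remarkably well. They also showed that this need not happen, and left open which properties of the data make it happen. The question is delicate because the groups of interest are usually selected by the scores themselves, so a guarantee for a fixed or random group does not apply to them. In this paper, we show that independence and light tails suffice for additivity over all groups at once, even when the dimension is proportional to the sample size and the loss is non-convex.

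Our main example is a network of fixed hidden widths on high-dimensional inputs. Its parameters $\vartheta=(W,\alpha)$ consist of the first layer $W$ and the remaining weights $\alpha$. When a set $S\subseteq[n]$ is deleted, all layers are trained for $T$ steps by
$$
\vartheta^S_{t+1}=\vartheta^S_t-\frac{\eta}{n}\sum_{i\notin S}\nabla_\vartheta\,\ell\big((W^S_tx_i,\alpha^S_t),y_i\big).
$$
A quantity $O$ computed from the trained model thus becomes a set function $O(S)$. Its *effect* is $O(S)-O(\emptyset)$, and its *additivity error* is
$$
O(S)-O(\emptyset)-\sum_{i\in S}\big(O(\{i\})-O(\emptyset)\big).
$$

**Theorem 1 (Main Result, Informal).** *Suppose that the assumptions of Section 2 hold and that $d=O(n)$. Write $L_k=\log(en/k)$. With high probability, the following bounds hold up to constants, simultaneously for every $k$ and every $S$ of size $k$.*

| Quantity | Effect | Additivity error |
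|---|---|---|
| Parameters, in Euclidean norm | $\sqrt{k/n}$ | $(k/n)\sqrt{L_k}$ |
| Linear prediction or pre-activations at a test point | $k\sqrt{L_k/n}$ | $k^{3/2}L_k/n$ |
| Held-out loss | $(k/n)\sqrt{\log n}$ | $(k/n)^{3/2}\sqrt{L_k\log n}$ |

The last two rows are stronger than the first row and Lipschitz continuity would give. A test point has norm of order $\sqrt n$, so the Cauchy–Schwarz inequality would produce an error as large as the effect. For the loss, the squared displacement of the parameters has order $k/n$, and so the second-order Taylor term cannot be discarded. We show that this term is itself nearly additive, because distinct examples move the parameters in nearly orthogonal directions.

### 1.1 Literature Review

Error bounds for the infinitesimal jackknife [5] justify additive approximations in fixed dimension, and support the audit of [4]. On arbitrary data, such approximations can miss the most influential subset even in linear regression [6, 7], and exact auditing is computationally hard in high dimension [8]. Rubinstein and Hopkins [9] give efficient certificates for least squares that are tight on well-behaved data. For datamodels, Saunshi, Gupta, Braverman and Arora [10] express the mean squared error of the best linear fit over random subsets in terms of Fourier weights.

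When $d\asymp n$, an example has a leverage of order one on its own prediction, and the classical influence function is inaccurate even for a single deletion. The remedy is a one-step Newton correction [11], analysed in this regime for convex problems in [12, 13]. Rubinstein and Hopkins [14] proposed summing these corrections over a group, and called the result the rescaled influence function. The work closest to ours is their analysis [15] of Newton-step and influence-function approximations for convex problems. For logistic regression, they obtain rates that are sharp up to polylogarithmic factors, such as $kd/n^2$ for a Newton step after $k$ random deletions. Their results do not require global strong convexity, whereas our convex case uses a ridge penalty. On the other hand, they concern convex minimisers, and factors of $\log n$ exclude the regime in which both $d$ and $k$ are proportional to $n$.

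For non-convex models, influences are computed by differentiating through training [16, 17]. To our knowledge, no previous result shows that an additive rule is accurate over all groups of size $o(n)$ when $d\asymp n$, for these models or for logistic regression.

Our proof uses the leave-one-out method of high-dimensional regression and non-convex estimation [18, 19], and a restricted orthogonality property in the spirit of compressed sensing [20]. Two further techniques appear in the analysis of finite ResNets by Gibson and Reisinger [21]. One is to apply operator-norm bounds only to the difference between a training run and an independent leave-out run. The other is to control a scalar output through projections of the state error, together with terms quadratic in that error.

### 1.2 The Most Influential Subset

Finding the $k$ examples whose deletion changes a prediction the most is a search over $\binom nk$ training runs. Corollary 5 shows that, in the proportional regime, deleting the $k$ highest-scoring examples achieves a fraction $1-O(\sqrt{kL_k/n})$ of the optimum. It also determines the smallest number $k_*$ of deletions that reverses a prediction with a margin of order one, which is called its data support in [3]. This number has order $\sqrt{n/\log n}$, and sorting finds a reversing set of size $k_*+O(\sqrt{k_*})$.

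### 1.3 Our Contributions

- *Uniform additivity.* We bound the additivity error of the parameters and predictions over all groups and for all shapes $(n,d)$. When $d\asymp n$, the only logarithm is $\log(en/k)$, so the bounds remain informative when a small constant fraction of the data is deleted.
- *The loss.* We prove additivity for the held-out loss, although its second-order term is not negligible.
- *Optimality.* We give lower bounds for every additive rule, however it is fitted. For parameters and predictions, they match the upper bounds including the logarithmic factors.

## 2 Training with Deleted Examples

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set $N:=n+d$ and, for $1\le s\le n$,
$$
L_s:=\log\frac{en}{s},\quad a_s:=\sqrt{sL_s},\quad b_s:=\sqrt{d+sL_s},\quad \rho_s:=\frac{\sqrt s\,b_s}{N},\quad \tau_s:=\frac{a_sb_s}{N}.
$$
The last four quantities are non-decreasing in $s$, and
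$$
a_s^2\ge\max(s,L_1),\qquad b_s^2\le N,\qquad N\rho_s^2\le s,\qquad \rho_s\le\tau_s\le\sqrt{sL_s/n}\le1. \tag{1}
$$
The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the quantities $m,\sigma,\Lambda,T$ introduced below.

### 2.1 Model Set-Up

An example is a pair $z_i=(X_i,y_i)$, with $X_i\in\mathbb R^{m\times d}$ and $y_i$ in any measurable space. It sees the parameter $\theta\in\mathbb R^d$ only through $X_i\theta$.

**Assumption 1 (Data).** The examples $z_1,\dots,z_n$ and a test matrix $X_0$ are independent. For all $i\ge0$ and all unit vectors $e,v$, we have $\|\langle e,X_iv\rangle\|_{\psi_2}\le\sigma$.

The examples need not be centred or identically distributed, their coordinates may be dependent, and $y_i$ may depend arbitrarily on $X_i$.

Fix $\theta_\circ\in\mathbb R^d$ and a map $G(u,y)\in\mathbb R^m$. The model $\theta^S$ trained without $S$ is the zero of
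$$
\Phi_S(\theta'):=\theta'-\theta_\circ+\frac1N\sum_{j\notin S}X_j^\top G(X_j\theta',y_j). \tag{2}
$$
As is usual for influence functions, the retained examples keep their weights. We abbreviate $\theta:=\theta^\emptyset$ and $\theta^i:=\theta^{\{i\}}$.

**Assumption 2 (Training).** For every $y$, the map $G(\cdot,y)$ and its Jacobian are bounded by $\Lambda$, and the Jacobian is $\Lambda$-Lipschitz. Moreover, one of the following holds.

- **(M)** $\langle G(u,y)-G(u',y),u-u'\rangle\ge0$ for all $u,u',y$.
- **(C)** The spaces $\mathbb R^d$ and $\mathbb R^m$ split into blocks indexed by $0\le t\le T$. Each $X_i$ is block diagonal, and block $t$ of $G(u,y)$ depends on $u$ only through the blocks $t'<t$.

Case (M) contains ridge-penalised convex risk minimisation. Case (C) contains gradient descent, with $\theta$ the whole trajectory (Appendix B). The zero of (2) exists and is unique, by strong monotonicity in the first case and by forward substitution in the second.

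We evaluate a model by
$$
F(\theta'):=\frac1N\sum_{j=1}^n\varphi(X_j\theta',y_j).
$$
To obtain a held-out loss, let the label record whether an example is held out. Then take $G=0$ on the held-out examples and $\varphi=0$ on the others.

**Assumption 3 (Evaluation).** For every $y$, the derivatives $\nabla\varphi$, $\nabla^2\varphi$ and $\nabla^2G$ with respect to $u$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz.

### 2.2 Rescaled Influences

Let $X_I$ be the matrix obtained by stacking $(X_i)_{i\in I}$, and let $X:=X_{[n]}$. Put $u_j:=X_j\theta$ and $G_j:=G(u_j,y_j)$, and let $D_j$ be the Jacobian of $G(\cdot,y_j)$ at $u_j$. Define
$$
A:=\mathrm{Id}+\frac1N\sum_{j}X_j^\top D_jX_j,\qquad H:=\frac1NXA^{-1}X^\top .
$$
The *hat matrix* $H$ consists of $m\times m$ blocks $H_{ij}$. For any such block matrix $K$, we write $\operatorname{off}(K)$ for $K$ with its diagonal blocks set to zero. The *rescaled influence* of example $i$ is
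$$
\delta_i:=\frac1NA^{-1}X_i^\top c_i,\qquad c_i:=(\mathrm{Id}-D_iH_{ii})^{-1}G_i. \tag{3}
$$
The inverses exist by Lemma 6. For convex risk minimisation, (3) is the score of [11, 14]. It is computed from the full training run alone.

### 2.3 Statement of the Main Theorems

**Theorem 2 (Parameters and Predictions).** *Suppose Assumptions 1 and 2 hold. With probability at least $1-n^{-10}$, the following holds for every $k\ge1$ and every $S$ of size $k$. If $e_S$ denotes either of*
$$
\theta^S-\theta-\sum_{i\in S}\delta_i\qquad\text{and}\qquad\theta^S-\theta-\sum_{i\in S}(\theta^i-\theta),
$$
*then*
$$
|\theta^S-\theta|\le C\rho_k,\qquad |e_S|\le C\rho_k\tau_k,
$$
$$
|X_0(\theta^S-\theta)|\le Ca_k\rho_k,\qquad |X_0e_S|\le Ca_k\rho_k\tau_k .
$$

**Theorem 3 (The Loss).** *Suppose Assumptions 1–3 hold. With probability at least $1-n^{-10}$, every $S$ of size $k\ge1$ satisfies $|F(\theta^S)-F(\theta)|\le C\sqrt{L_1}\,k/N$ and*
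$$
\Big|F(\theta^S)-F(\theta)-\sum_{i\in S}\big(F(\theta^i)-F(\theta)\big)\Big|\le C\sqrt{L_1}\,\frac kN\,\tau_k .
$$

Theorem 1 follows from these statements and (1). For the converse, an *additive rule* is any set function $S\mapsto o_0+\sum_{i\in S}o_i$. Its coefficients may depend on all the data, on the test point and on $k$.

**Theorem 4 (Optimality).** *There is an instance of two-step gradient descent on inputs distributed as $\mathcal N(0,I_n)$, satisfying Assumptions 1–3 with absolute constants, for which the following holds. For each $2\le k\le cn$, with probability $1-o(1)$, the largest error over $|S|\le k$ of every additive rule is at least*
$$
c\,\frac kn\sqrt{L_k}\ \text{ for }\theta^S,\qquad c\,\frac{k^{3/2}L_k}{n}\ \text{ for }X_0\theta^S,\qquad c\Big(\frac kn\Big)^{3/2}L_k\ \text{ for }F(\theta^S).
$$

Finally, let $\Pi$ select a set of coordinates of $\theta$, such as the final weights of a linear predictor or of a neuron. For an independent standard Gaussian test point $x_0$, let
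$$
f(S):=\langle x_0,\Pi(\theta^S-\theta)\rangle,\qquad M_k:=\max_{|S|\le k}f(S).
$$
Let $\widehat S_k$ index the $k$ largest scores $\langle x_0,\Pi\delta_i\rangle$, omitting any that are negative.

**Corollary 5 (Most Influential Subset).** *Suppose Assumptions 1 and 2 hold and $d\le\gamma n$. Fix $\beta>0$, and let the constants depend also on $\beta$ and $\gamma$. With probability at least $1-Cn^{-c}$, if*
$$
|\Pi\delta_i|\ge\beta/\sqrt n\quad\text{for at least }\beta n\text{ indices }i, \tag{4}
$$
*then, for every $1\le k\le cn$,*
$$
ck\sqrt{L_k/n}\le M_k\le Ck\sqrt{L_k/n},\qquad f(\widehat S_k)\ge\Big(1-C\sqrt{kL_k/n}\Big)M_k .
$$
*Moreover, for fixed $t>0$ and large $n$, the number $k_*:=\min\{k:M_k\ge t\}$ has order $\sqrt{n/\log n}$, and $f(\widehat S_k)\ge t$ for some $k\le k_*+O(\sqrt{k_*})$. The constants in this last statement depend on $t$.*

Appendix B verifies (4) for logistic regression.

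### 2.4 Sketch Proof

**Reduction to the hat matrix.** We substitute $\theta+\sum_{i\in S}\delta_i$ into $\Phi_S$ and bound the residual. The rescaling in (3) cancels the action of each deleted example on itself. What remains involves only the off-diagonal blocks of $H$.

**Restricted orthogonality.** The central estimate is $\|\operatorname{off}(H_{JJ})\|\le C\tau_{|J|}$ for every $J$. Entrywise bounds would lose a factor $\sqrt{|J|}$. Direct concentration is unavailable, because every $D_j$ depends on every example. We therefore compare with the model trained without $J$. The Jacobians of the two runs need not be close in operator norm, but their difference acts on vectors that are spread evenly over all but $|J|$ of the examples.

**The outputs.** The test point is independent of $e_S$, so it sees one projection for each group. The loss is projected onto an adjoint vector. Its second-order term is then a quadratic form whose matrix appears in the hat matrix of the joint forward and adjoint system, and the central estimate applies again.

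**Proof Layout.** Section 3 proves stability and restricted orthogonality. Section 4 deduces the theorems. The probabilistic tools and the examples are given in the appendices.

## 3 How Deletions Propagate through Training

### 3.1 Preliminary Stability Estimates

We work on the event
$$
\|X_I\|\le Cb_s\qquad\text{for all }1\le s\le n\text{ and }|I|\le s. \tag{E1}
$$
In particular, $\|X\|^2\le CN$. The probabilities of this and the later events are bounded at the start of Section 4.

Call an $m\times m$ matrix *admissible* if its norm is at most $\Lambda$ and it has positive semidefinite symmetric part in case (M), or is strictly block lower triangular in case (C). The zero matrix, the Jacobians of $G$ and their averages are admissible.

**Lemma 6 (Stability).** *The matrix $\mathrm{Id}+N^{-1}\sum_jX_j^\top\widetilde D_jX_j$ is invertible whenever all $\widetilde D_j$ are admissible, and so is each $\mathrm{Id}-D_iH_{ii}$. On (E1), these inverses have norm at most $C$, and*
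$$
|\theta^S-\theta'|\le C|\Phi_S(\theta')|\ \text{ for all }\theta',\qquad|\theta^S-\theta|\le C\rho_{|S|},\qquad\max_i|c_i|\le C. \tag{5}
$$

*Proof.* In case (M), the first matrix has symmetric part at least $\mathrm{Id}$. In case (C), it is the identity plus a strictly block lower triangular matrix of norm at most $\Lambda\|X\|^2/N$, so its Neumann series has at most $T+1$ terms. This proves the claims about that matrix.

Averaging the Jacobian of $\Phi_S$ along the segment from $\theta^S$ to $\theta'$ gives the first bound in (5). The second follows from $\Phi_S(\theta)=-N^{-1}\sum_{i\in S}X_i^\top G_i$.

Now suppose that $A_0$ and $A_1=A_0+X_i^\top DX_i/N$ are invertible, and let $K_r:=X_iA_r^{-1}X_i^\top/N$. The resolvent identity gives $K_0-K_1=K_0DK_1$, and hence
$$
(\mathrm{Id}+DK_0)(\mathrm{Id}-DK_1)=\mathrm{Id}. \tag{6}
$$
Taking $A_1=A$ and $D=D_i$ shows that $(\mathrm{Id}-D_iH_{ii})^{-1}=\mathrm{Id}+D_iK_0$, which is bounded on (E1). ∎

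### 3.2 Leave-One-Group-Out

We need the next estimate twice, so we state it abstractly. A *leave-out family* assigns to each $J\subseteq[n]$ and each $j\notin J$ an $m\times m$ matrix $D^J_j$ that depends only on the examples outside $J$. Set
$$
A^J:=\mathrm{Id}+\frac1N\sum_{j\notin J}X_j^\top D^J_jX_j .
$$
Within Proposition 7, the symbols $D_j$, $A$ and $H$ refer to $J=\emptyset$. Interpreting the inverse of a singular matrix as zero, consider the event
$$
\|X_I(A^J)^{-1}X_{I'}^\top\|\le Ca_s\|(A^J)^{-1}\|\,\|X_I\| \tag{E2}
$$
for all $s$ and all sets with $|I|,|J|\le s$, $I'\subseteq J$ and $I\cap I'=\emptyset$.

**Proposition 7 (Restricted Orthogonality).** *Suppose that (E1) and (E2) hold and that, for a constant $B$ and every $J$,*

1. *$\|D^J_j\|\le B$ for $j\notin J$;*
2. *$A^J$ and $A^J+X_i^\top D_iX_i/N$, for $i\in J$, have inverses of norm at most $B$;*
3. *$\sum_{j\notin J}\|D_j-D_j^J\|^2\le B^2N\rho_{|J|}^2$ if $J\neq\emptyset$.*

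*Then $\|\operatorname{off}(H_{JJ})\|\le C\tau_{|J|}$ for every non-empty $J$, where $C$ depends also on $B$.*

*Proof.* Fix $J$ of size $s$, and let $K:=X_J(A^J)^{-1}X_J^\top/N$.

*Step 1: The leave-out matrix.* Let $I$ be a uniformly random subset of $J$, and let $P_I$ be the projection onto its blocks. Then $\operatorname{off}(K)=4\,\mathbb E_I[P_IKP_{J\setminus I}]$. Hence (E1) and (E2) give
$$
\|\operatorname{off}(K)\|\le C\tau_s. \tag{7}
$$

*Step 2: An approximate response.* Fix a unit vector $g=(g_i)_{i\in J}$, and put
$$
g'_i:=(\mathrm{Id}+D_iK_{ii})^{-1}g_i,\qquad v:=\frac1N(A^J)^{-1}X_J^\top g',\qquad w_j:=X_jv .
$$
By (6) and the first two hypotheses, $g'$ is well defined and $|g'|\le C$. Since $X_Jv=Kg'$, expanding $A-A^J$ gives
$$
Av-\frac1NX_J^\top g=\frac1N\sum_{i\in J}X_i^\top D_i\big(\operatorname{off}(K)g'\big)_i+\frac1N\sum_{j\notin J}X_j^\top(D_j-D^J_j)w_j. \tag{8}
$$

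*Step 3: The residual.* By (7), the first term on the right has norm at most $Cb_s\tau_s/N$. Let $I\subseteq J^c$ index the $s$ largest values of $|w_j|$, taking $I=J^c$ if fewer than $s$ indices remain. The event (E2), with $I'=J$, gives $|w_I|\le C\tau_s$. These indices therefore contribute at most $Cb_s\tau_s/N$ to (8).

Every other $j\notin J$ has $|w_j|\le C\tau_s/\sqrt s$. By the third hypothesis, these indices contribute at most
$$
\frac{\|X\|}{N}\cdot B\sqrt N\rho_s\cdot\frac{C\tau_s}{\sqrt s}\le\frac{Cb_s\tau_s}{N}.
$$

*Step 4: Conclusion.* Multiplying (8) by $X_JA^{-1}$ gives
$$
|Kg'-H_{JJ}g|\le Cb_s^2\tau_s/N\le C\tau_s .
$$
By (7), $H_{JJ}$ is therefore within $C\tau_s$ of the block diagonal matrix with blocks $K_{ii}(\mathrm{Id}+D_iK_{ii})^{-1}$. The map $\operatorname{off}$ annihilates that matrix and at most doubles operator norms. ∎

From now on, $D_j^J$ is the Jacobian of $G(\cdot,y_j)$ at $u^J_j:=X_j\theta^J$, and we assume (E2) for this family. The first two hypotheses follow from Assumption 2 and Lemma 6. The third follows from
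$$
\sum_{j\notin J}\|D_j-D_j^J\|^2\le\Lambda^2|X(\theta-\theta^J)|^2\le CN\rho_{|J|}^2. \tag{9}
$$
Thus Proposition 7 applies to the hat matrix of Section 2.2.

### 3.3 The Spread of a Deletion

For $S$ of size $k$, let $\delta_S:=\sum_{i\in S}\delta_i$ and $w_j:=X_j\delta_S=\sum_{i\in S}H_{ji}c_i$.

**Lemma 8.** *There is a set $I\subseteq S^c$ with $|I|\le k$ such that*
$$
\sum_{i\in S}|w_i-H_{ii}c_i|^2+\sum_{j\in I}|w_j|^2\le Ck\tau_k^2,\qquad\sum_{j\notin S\cup I}|w_j|^p\le Cn\rho_k^p\quad(p=3,4).
$$
*If $k=1$, we may take $I=\emptyset$, and $\max_{j\notin S}|w_j|\le C\tau_1$.*

*Proof.* The bound on the sum over $S$ follows from Proposition 7 and $|c_S|\le C\sqrt k$.

For $k\le s\le n$, let $I_s$ index the $s$ largest values of $|w_j|$ with $j\notin S$, or all of them if there are fewer. We claim that
$$
|w_{I_s}|\le Ca_s\rho_k. \tag{10}
$$
If $a_s^2\le d$, then $b_s\le\sqrt2\,b_k$. Proposition 7 for $J=S\cup I_s$, which has $\tau_{|J|}\le2\tau_s$, gives (10). If $a_s^2>d$, then $b_s\le\sqrt2\,a_s$, and (10) follows from $|w_{I_s}|\le\|X_{I_s}\|\,|\delta_S|\le Cb_s\rho_k$.

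Take $I=I_k$ and note that $a_k\rho_k=\sqrt k\,\tau_k$. For $s\ge k$, (10) bounds the $s$-th largest entry by $C\sqrt{L_s}\,\rho_k$. Since $\sum_{s\le n}L_s^{p/2}\le Cn$, the second inequality follows. When $k=1$, this bound covers every entry outside $S$. ∎

## 4 Proof of the Main Theorems

**Probability Bookkeeping.** Each event (E1)–(E4) follows from Lemma 9, with $t=Ca_s$ at size $s$. For (E1), take $V=\mathrm{Id}$. For (E2), take $V=(A^J)^{-\top}X_I^\top$, which has at most $ms$ columns and is independent of the examples in $I'$. For (E3) and (E4) below, $V$ is a single vector.

There are at most $e^{a_s^2}$ sets of size at most $s$, so each event needs at most $4e^{3a_s^2}$ applications at that size. Since $a_s^2\ge\log(en)$, a large enough $C$ makes the failure probability of each event, summed over $s$, at most $n^{-10}/10$.

### 4.1 Error Decomposition

Let $r_j(v):=G(u_j+v,y_j)-G_j-D_jv$, so that
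$$
|r_j(v)|\le C\min(|v|,|v|^2). \tag{11}
$$
Since $\Phi_\emptyset(\theta)=0$, every $\Delta\in\mathbb R^d$ satisfies
$$
\Phi_S(\theta+\Delta)=A\Delta-\frac1N\sum_{i\in S}X_i^\top(G_i+D_iX_i\Delta)+\frac1N\sum_{j\notin S}X_j^\top r_j(X_j\Delta). \tag{12}
$$

### 4.2 Proof of Theorem 2

The bound on $\theta^S-\theta$ is part of (5). Take $\Delta=\delta_S$ in (12). By (3), $A\delta_S=X_S^\top c_S/N$ and $c_i-G_i=D_iH_{ii}c_i$. Therefore
$$
\Phi_S(\theta+\delta_S)=\frac1N\sum_{i\in S}X_i^\top D_i(H_{ii}c_i-w_i)+\frac1N\sum_{j\notin S}X_j^\top r_j(w_j).
$$
Let $I$ be as in Lemma 8. By (E1) and the linear bound in (11), the indices in $S\cup I$ contribute at most $Cb_k\sqrt k\,\tau_k/N=C\rho_k\tau_k$. By the quadratic bound, the others contribute at most $CN^{-1/2}(n\rho_k^4)^{1/2}\le C\rho_k^2$. Hence (5) gives
$$
|\theta^S-\theta-\delta_S|\le C\rho_k\tau_k. \tag{13}
$$
If $S=\{i\}$, the first sum vanishes and $I=\emptyset$, so that
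$$
|\theta^i-\theta-\delta_i|\le C\rho_1^2. \tag{14}
$$
Since $k\rho_1^2\le\rho_k^2$, we may replace each $\delta_i$ in (13) by $\theta^i-\theta$.

Finally, let $V_S$ be $\theta^S-\theta$, $\delta_S$, or either version of $e_S$. Each of these is independent of $X_0$, and the bounds on the predictions follow on the event
$$
|X_0V_S|\le Ca_{|S|}|V_S|\qquad\text{for all non-empty }S. \tag{E3}
$$
∎

### 4.3 Proof of Theorem 3

Let $F^J$ be $F$ with the terms $j\in J$ omitted. Define the adjoint vectors and their projections by
$$
p^J:=(A^J)^{-\top}\nabla F^J(\theta^J),\qquad\mu^J_j:=X_jp^J,
$$
dropping the superscript when $J=\emptyset$. The vector $p^J$ depends only on the examples outside $J$. By (E1) and Lemma 6,
$$
|p^J|\le C,\qquad|\nabla F(\theta)-\nabla F^J(\theta^J)|\le C\rho_{|J|}. \tag{15}
$$
We work also on the event
$$
|X_ip^{\{i\}}|\le C\sqrt{L_1}\,|p^{\{i\}}|\qquad\text{for all }i. \tag{E4}
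$$

#### Step 1: The adjoint variables

Fix $i$. Lemma 8 and (14) give, for $j\ne i$,
$$
\|D_j-D_j^{\{i\}}\|\le C(\tau_1+b_1\rho_1^2)\le C\sqrt{L_1}\,\rho_1 .
$$
Consider the identity
$$
A^\top(p^{\{i\}}-p)=\nabla F^{\{i\}}(\theta^i)-\nabla F(\theta)+(A-A^{\{i\}})^\top p^{\{i\}} .
$$
In its last term, the indices $j\neq i$ contribute at most $C\sqrt{L_1}\rho_1$, by the preceding bound and $\|X\|^2\le CN$. By (E4), the index $i$ contributes at most the same amount. Thus $|p^{\{i\}}-p|\le C\sqrt{L_1}\rho_1$. Using (E4) again and $b_1\rho_1\le1$, we obtain
$$
\max_i|\mu_i|\le\Gamma:=C\sqrt{L_1}, \tag{16}
$$
where $\Gamma\ge1$ is deterministic.

For a general $J$, we use instead
$$
(A^J)^\top(p-p^J)=\nabla F(\theta)-\nabla F^J(\theta^J)-\frac1N\sum_{i\in J}X_i^\top D_i^\top\mu_i-\frac1N\sum_{j\notin J}X_j^\top(D_j-D_j^J)^\top\mu_j .
$$
Only the projections of the full run appear on the right. Hence (9), (15) and (16) give
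$$
|p-p^J|\le C\Gamma\rho_{|J|}. \tag{17}
$$

#### Step 2: The doubled system

Let $\pi$ be the projection of $\mathbb R^m$ onto the ball of radius $\Gamma$. For $j\notin J$, let $E^J_j$ be the Hessian at $u^J_j$ of
$$
u\mapsto\varphi(u,y_j)-\langle\pi(\mu^J_j),G(u,y_j)\rangle .
$$
By (16), the projection is inactive for $E_j:=E_j^\emptyset$. We have $\|E_j^J\|\le C\Gamma$ and
$$
\|E_j-E_j^J\|\le C\Gamma|u_j-u_j^J|+C|\mu_j-\mu_j^J| .
$$
By (5) and (17), it follows that $\sum_{j\notin J}\|E_j-E^J_j\|^2\le C\Gamma^2N\rho_{|J|}^2$.

Now consider the features and the leave-out family
$$
X_j^+:=\begin{pmatrix}X_j&0\\0&X_j\end{pmatrix},\qquad D_j^{+,J}:=\begin{pmatrix}D^J_j&0\\E^J_j/\Gamma&(D^J_j)^\top\end{pmatrix}.
$$
We keep the same $N$, $a_s$ and $b_s$, since doubling the dimensions changes only the constants in (E1) and (E2). The first and third hypotheses of Proposition 7 follow from the bounds above and (9). The matrices in the second hypothesis are block triangular. Their diagonal blocks have bounded inverses by Lemma 6, and their lower left block is bounded, so this hypothesis holds as well.

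Let $E$ be the block diagonal matrix with blocks $E_j$, and let $Q:=H^\top EH$. The lower left block of $(A^+)^{-1}$ is $-A^{-\top}X^\top EXA^{-1}/(N\Gamma)$. The corresponding part of the doubled hat matrix is therefore $-Q/\Gamma$. On the event (E2) for this family, Proposition 7 gives
$$
\|\operatorname{off}(Q_{SS})\|\le C\Gamma\tau_{|S|}\qquad\text{for all non-empty }S. \tag{18}
$$

#### Step 3: An exact expansion

Fix $S$ of size $k$. Let $\Delta:=\theta^S-\theta$ and $v_j:=X_j\Delta$. For $\xi\in\mathbb R^m$, define
$$
q_j(\xi):=\varphi(u_j+\xi,y_j)-\varphi(u_j,y_j)-\langle\nabla\varphi(u_j,y_j),\xi\rangle,
$$
$$
f_j(\xi):=q_j(\xi)+\langle\mu_j,G_j+D_j\xi\rangle,\qquad h_j(\xi):=q_j(\xi)-\langle\mu_j,r_j(\xi)\rangle .
$$
We have $\langle\nabla F(\theta),\Delta\rangle=\langle p,A\Delta\rangle$, and the left side of (12) vanishes for this $\Delta$. Therefore
$$
N\big(F(\theta^S)-F(\theta)\big)=\sum_{i\in S}f_i(v_i)+\sum_{j\notin S}h_j(v_j). \tag{19}
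$$
Each $f_i$ is $C\Gamma$-Lipschitz. Each $h_j$ vanishes at zero together with its gradient. Its Hessian equals $E_j$ at zero, is bounded by $C\Gamma$, and is $C\Gamma$-Lipschitz.

#### Step 4: The rates

Let $w=X\delta_S$. By (1), (5) and (13),
$$
|v|+|w|\le C\sqrt k,\qquad|v-w|\le C\sqrt k\,\tau_k .
$$
We make four replacements in (19), each at a cost of at most $C\Gamma k\tau_k$.

First, replace $v$ by $w$. By the Cauchy–Schwarz inequality, this costs at most $C\Gamma(\sqrt k+|v|+|w|)\,|v-w|$.

Second, replace $h_j(w_j)$ by $\frac12w_j^\top E_jw_j$. The error in each term is at most $C\Gamma\min(|w_j|^2,|w_j|^3)$. By Lemma 8, the total is at most $C\Gamma(k\tau_k^2+n\rho_k^3)$, which suffices by (1).

Third, write
$$
\sum_{j\notin S}w_j^\top E_jw_j=c_S^\top Q_{SS}c_S-\sum_{i\in S}w_i^\top E_iw_i,
$$
and discard the off-diagonal blocks of $Q_{SS}$ using (18).

Fourth, replace $w_i$ by $\bar w_i:=H_{ii}c_i$ for $i\in S$, using Lemma 8 and the Cauchy–Schwarz inequality.

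We arrive at
$$
\Big|N\big(F(\theta^S)-F(\theta)\big)-\sum_{i\in S}\psi_i\Big|\le C\Gamma k\tau_k,\qquad\psi_i:=f_i(\bar w_i)+\tfrac12c_i^\top Q_{ii}c_i-\tfrac12\bar w_i^\top E_i\bar w_i .
$$
The numbers $\psi_i$ do not depend on $S$, and $|\psi_i|\le C\Gamma$. This proves the bound on the effect. Applying the same inequality to each singleton in $S$, and using $\tau_1\le\tau_k$, proves the bound on the additivity error. ∎

### 4.4 Proof of Theorem 4

Let the inputs $x_i$ and the test point $x_0$ be standard Gaussian in $\mathbb R^n$. Divide the examples into three classes $U_1,U_2,U_3$, each of size at least $\lfloor n/3\rfloor$. The training loss is $-u$ on $U_1$, $-\cos u$ on $U_2$, and zero on $U_3$. Two gradient steps from the origin, with weight $1/N$ per example and $N=4n$, give
$$
\vartheta_1^S=\frac1N\sum_{i\in U_1\setminus S}x_i,\qquad\vartheta_2^S=2\vartheta_1^S-\frac1N\sum_{j\in U_2\setminus S}x_j\sin\langle x_j,\vartheta_1^S\rangle .
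$$
The prediction is $\langle x_0,\vartheta_2^S\rangle$. We take $F=\langle\bar x,\vartheta_2^S\rangle$, where $\bar x:=N^{-1}\sum_{j\in U_3}x_j$.

Fix $S_1\subseteq U_1$ of size $\lfloor k/2\rfloor$, and set $p:=\vartheta_1^{S_1}$ and $q:=\vartheta_1^\emptyset-p$. For every $S_2\subseteq U_2$,
$$
Z:=\vartheta_2^{S_1}+\vartheta_2^{S_2}-\vartheta_2^{S_1\cup S_2}-\vartheta_2^\emptyset=\frac1N\sum_{j\in S_2}\zeta_jx_j,\qquad\zeta_j:=\sin\langle x_j,p+q\rangle-\sin\langle x_j,p\rangle .
$$
This combination vanishes for every additive rule. Any rule therefore errs by at least $|Z|/4$ on one of the four sets, and the same holds for each linear functional of $Z$.

Let $e$ be either $x_0/|x_0|$ or $\bar x/|\bar x|$. The vectors $p,q,e$ are independent and rotationally invariant. With probability $1-o(1)$, their pairwise cosines are at most $1/10$ in absolute value, and
$$
|p|\asymp|\bar x|\asymp1,\qquad|q|\asymp\sqrt{k/n},\qquad|x_0|\asymp\sqrt n .
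$$
Condition on such vectors, and put $t:=\sqrt{L_k}/4$. Call $j\in U_2$ *good* if
$$
|\langle x_j,p\rangle|\le\tfrac12,\qquad\langle x_j,q\rangle/|q|\in[t,t+1],\qquad\langle x_j,e\rangle\in[t,t+1].
$$
The three normalised projections are Gaussian, with covariance between $0.8\,\mathrm{Id}$ and $1.2\,\mathrm{Id}$. Each $j$ is thus good, independently, with probability at least $ce^{-5t^2/2}\ge c\sqrt{k/n}$. If $k/n$ is small enough, Chebyshev's inequality gives at least $k$ good indices with probability $1-o(1)$. Let $S_2$ consist of $\lfloor k/2\rfloor$ of them.

For small $k/n$, a good index has $\langle x_j,q\rangle\le1/2$. Consequently,
$$
\zeta_j\ge\cos(1)\langle x_j,q\rangle\ge c\sqrt{kL_k/n},\qquad\langle e,Z\rangle\ge c(k/n)^{3/2}L_k .
$$
The two choices of $e$ give the bounds for the prediction and for $F$. Finally, with probability $1-o(1)$, the Gaussian matrix with columns $(x_j)_{j\in U_2}$ has smallest singular value at least $c\sqrt n$ (Appendix A). Hence $|Z|\ge c(k/n)\sqrt{L_k}$. ∎

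### 4.5 Proof of Corollary 5

Let $\Sigma_k:=\max_{|S|\le k}\langle x_0,\Pi\delta_S\rangle$, which is attained at $\widehat S_k$. Apply Theorem 2 and (E3) with the test row $x_0^\top\Pi$. They give
$$
\Sigma_k\le Ck\sqrt{L_k/n},\qquad\max_{|S|\le k}|f(S)-\langle x_0,\Pi\delta_S\rangle|\le Ck^{3/2}L_k/n. \tag{20}
$$

To bound $\Sigma_k$ from below, condition on training data satisfying (E1) and (4). By (3) and Lemma 6, the matrix with columns $\Pi\delta_i$ has norm at most $C/\sqrt n$. Restricted invertibility (Appendix A) gives a set $U$ of at least $cn$ indices on which the Gaussian scores have covariance at least $(c/n)\,\mathrm{Id}$. In distribution, these scores are independent $\mathcal N(0,c/n)$ variables plus an independent centred vector.

Divide $U$ into $k$ groups of nearly equal size and select the largest score in each. Jensen's inequality and the lower bound for Gaussian maxima give
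$$
\mathbb E\,\Sigma_k\ge ck\sqrt{L_k/n}\qquad(k\le cn).
$$
As a function of $x_0$, $\Sigma_k$ is $C\sqrt{k/n}$-Lipschitz. It therefore exceeds half of this lower bound except with probability $e^{-ckL_k}$. These probabilities sum to at most $Cn^{-c}$. Together with (20), this proves the first two claims, after decreasing the constant in $k\le cn$. It also gives $k_*\asymp\sqrt{n/\log n}$.

For the last claim, the two-sided bounds show that, for a large enough constant integer $B$ and large $n$,
$$
\Sigma_{Bk_*}-\Sigma_{2k_*}\ge cBk_*\sqrt{(\log n)/n}.
$$
The increments of $\Sigma_k$ are non-increasing, so the first $2k_*$ of them are at least $c/k_*$. For sets of size at most $2k_*$, the error in (20) is at most $C/\sqrt{k_*}$. Hence, for $j\le k_*$,
$$
f(\widehat S_{k_*+j})\ge M_{k_*}+\frac{cj}{k_*}-\frac{2C}{\sqrt{k_*}} .
$$
The right side is at least $t$ for some $j=O(\sqrt{k_*})$. ∎

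## 5 Conclusion & Future Research

We have shown that leave-one-out effects add up over every group of $k$ examples, with an error smaller than the scale of the effect by a factor $\sqrt{(k/n)\log(en/k)}$. The result needs neither convexity nor small leverage. It rests on the restricted orthogonality of the hat matrix, which survives the dependence created by training.

Several extensions are not covered. Our constants depend on the hidden widths and may grow exponentially with the number of steps. Assumption 2 excludes ReLU activations, unbounded loss gradients and unpenalised minimisers. Finally, the upper and lower bounds for the loss differ by the factor $\sqrt{L_1/L_k}$. They match for $k\le n^{1-\varepsilon}$, and it remains open whether this factor can be removed for larger groups.

## Appendix A. Probabilistic Tools

**Lemma 9 (Independent directions).** *Suppose Assumption 1 holds. Let $I\subseteq\{0,\dots,n\}$ have at most $s$ elements, and let $V$ be a $d\times p$ matrix independent of $(X_i)_{i\in I}$. For every $t\ge0$, with probability at least $1-2e^{-t^2}$,*
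$$
\|X_IV\|\le C\big(\sqrt{ms+p}+t\big)\|V\| .
$$

*Proof.* Condition on $V$, and assume $\|V\|=1$. For unit vectors $e=(e_i)_{i\in I}$ and $v$, the variables $\langle e_i,X_iVv\rangle$ are independent, with $\psi_2$-norms at most $\sigma|e_i|$. Their sum has mean at most $C\sqrt s$ in absolute value, and its centred part has $\psi_2$-norm at most $C$. The operator norm is at most twice the maximum of this sum over $\frac14$-nets of the two spheres. A union bound over at most $9^{ms+p}$ pairs concludes. ∎

We also use the restricted invertibility theorem of Bourgain and Tzafriri [22]. It states that, if unit vectors $v_1,\dots,v_p$ satisfy $|\sum_it_iv_i|\le B|t|$ for all $t$, then some set $U$ of size at least $cp/B^2$ satisfies $|\sum_{i\in U}t_iv_i|\ge c|t|$ for all $t\in\mathbb R^U$. Here $c>0$ is absolute.

The following Gaussian facts are standard [23].

- The maximum of $g\ge2$ independent standard Gaussians has mean at least $c\sqrt{\log g}$.
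- A $B$-Lipschitz function of a standard Gaussian vector falls below its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$.
- An $n\times p$ standard Gaussian matrix, with $p\le n$, has smallest singular value at least $\sqrt n-\sqrt p-t$, except with probability $2e^{-ct^2}$.

## Appendix B. Examples

**Example 1 (Penalised convex risk).** Let $\ell(\cdot,y)$ be convex, with derivatives of orders one to four bounded uniformly in $y$. The minimiser of
$$
\frac1n\sum_{j\notin S}\ell(X_j\theta',y_j)+\frac\lambda2|\theta'|^2
$$
is the zero of (2) with $\theta_\circ=0$ and $G=\frac{N}{n\lambda}\nabla\ell$. For fixed $\lambda>0$ and $d=O(n)$, case (M) applies. This includes logistic, multinomial logistic and pseudo-Huber regression.

For logistic regression with standard Gaussian inputs and $d\asymp n$, condition (4) holds with high probability for $\Pi=\mathrm{Id}$, whatever the labels. Indeed, (2) and (E1) give $|\theta|\le C$, and so $\sum_iu_i^2\le Cn$. At least half of the examples thus have $|u_i|\le C$, and hence $|G_i|\ge c$. With high probability, all inputs have $|x_i|\ge\sqrt d/2$. Since $\|A\|$ and $\|H\|$ are bounded, (3) gives $|\delta_i|\ge c/\sqrt n$ for these examples.

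**Example 2 (Gradient descent).** For fixed batches $B_t\subseteq[n]$, consider
$$
\vartheta_{t+1}=\vartheta_t-\frac{\eta_t}{n}\sum_{j\in B_t\setminus S}\bar X_j^\top\nabla\ell(\bar X_j\vartheta_t,y_j),\qquad0\le t<T .
$$
Set $\theta=(\vartheta_0,\dots,\vartheta_T)$, $\theta_\circ=(\vartheta_0,\dots,\vartheta_0)$ and $X_j=\operatorname{diag}(\bar X_j,\dots,\bar X_j)$, and record batch membership in the label. Let block $t$ of $G(u,y_j)$ be
$$
\frac Nn\sum_{t'<t}\eta_{t'}\mathbf 1\{j\in B_{t'}\}\nabla\ell(u_{t'},y_j).
$$
Case (C) applies if $\ell$ has bounded derivatives of orders one to four and $\eta_t=O(n/N)$. This allows step sizes of order one when $d=O(n)$, and of order $n/d$ when $d\gg n$. A random initialisation or batch schedule, independent of the data and shared by all runs, is handled by conditioning.

**Example 3 (Neural networks).** Take $\vartheta=(W,\alpha)$ and $\bar X_j\vartheta=(Wx_j,\alpha)$, with fixed hidden widths and sub-Gaussian $x_j$. Then Assumption 1 holds. Suppose that the first-layer activation and its first four derivatives are bounded, as for $\tanh$. Suppose also that the remaining layers and the loss are smooth, and that the labels and $\alpha_0$ are bounded.

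On every ball in $\alpha$, the derivatives of $\ell((u,\alpha),y)$ are then bounded uniformly in $u$ and $y$. By induction over the steps, $\alpha_0,\dots,\alpha_T$ lie in a fixed ball for every dataset and every $S$. Multiplying $\ell$ by a smooth cutoff in $\alpha$, equal to one near that ball, changes no trajectory and reduces the network to Example 2.
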